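# Near-Optimal Operator Allocation for Multi-Robot Assistance: An Approximation Scheme and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well $M$ human operators can be allocated to $K$ semi-autonomous robots in polynomial time. Dahiya, Akbarzadeh, Mahajan and Smith posed this problem as a restless bandit, gave conditions for indexability, and found the Whittle index policy nearly optimal in simulations. We show that under their conditions this policy can lose a factor of order $K$. Our main result is a $(1+\varepsilon)$-approximation for robots that can be told to wait. It applies to arbitrary heterogeneous Markov dynamics with bounded cost ratios and bounded setbacks, for every $K$, $M$ and discount factor, and does not use indexability. We then treat robots that cannot wait. The scheme extends to faults with continuation when cost measures time. For faults with reset, the indexability condition yields a constant-factor approximation, but no approximation scheme exists unless $\mathrm P=\mathrm{NP}$. Without that condition, even polynomial factors are NP-hard.

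## I. Introduction

A robot fleet often shares a few remote operators, who speed up difficult tasks and clear faults. Robots keep moving, and failing, while the operators are busy elsewhere. Dynamic programming finds the best allocation, but it takes time exponential in the size of the fleet even for one operator.

The closest work is that of Dahiya et al. [1]. They give checkable conditions under which the Whittle index policy [2] is defined for this problem. In experiments with up to four robots, its cost stays within a factor $1.13$ of the optimum. They do not determine whether this policy, or any other scalable one, is near-optimal in general.

This paper answers that question, with the following contributions.

1) We give an approximation scheme for restless bandits whose arms have a goal state and can wait (Theorem 1). For many operators, one linear program gives the ratio $1+O(\sqrt{\log M/M})$ (Theorem 2).

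2) We transfer these methods to the model of [1], in which robots cannot wait (Theorems 3 and 4).

3) We show that the index policy has an unbounded ratio (Theorem 5), and we prove the hardness results in Table I (Theorem 6).

**Table I.** Approximability when per-step costs lie in $[1,\kappa]$. The first two rows assume bounded setbacks. The transition types and $\alpha_1$ are those of [1].

| Robots | Achievable ratio | NP-hard |
|---|---|---|
| Can wait, arbitrary dynamics | $1+\varepsilon$ | exact solution |
| Cannot wait, Type-1, time costs | $1+\varepsilon$ | exact solution |
| Cannot wait, Types 1 and 2, $\alpha_1\ge0$ | $8\kappa$ | ratio $1.01$, even for $\kappa=1$ |
| Cannot wait, Type-2 unrestricted | | any polynomial ratio |

### A. Background and Related Work

Cai et al. [3] study a deterministic version in which robots can wait for an operator, and prove that minimizing the makespan is NP-hard. Wang et al. [4] study software agents that share one human. They obtain a factor of two when every open request must be resolved by that human.

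*Restless bandits.* The general problem is PSPACE-hard [5]. Constant factors are known for structured average-reward classes [6]. Policies based on linear programming have additive optimality gaps of order $\sqrt K$ in discounted problems [7], [8] and in heterogeneous average-reward problems [9]. These bounds depend on the discount factor or on ergodicity constants, and they do not give an arbitrarily small relative error on a given fleet. Failures of the Whittle policy on other indexable models appear in [8].

*Techniques.* The linear program below is standard [7]. Random delays come from packet routing [10] and have been used for chains of uncertain jobs [11]. Geometric time scales and the separation of long and short jobs follow [12], and the shifting argument follows [13]. Steering an arm by a simulated copy is an idea of Hong et al. [14].

### B. Organization

Section II states the problem and Section III its relaxation. Section IV gives the main results, and Section V treats robots that cannot wait. Section VI describes the algorithms, Section VII gives lower bounds, and Section VIII concludes. The longer proofs are in the Appendix.

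## II. Multi-Robot Assistance Problem

### A. Model of the robots

Robot $k\in\mathcal K=\{1,\dots,K\}$ has a finite state space $\mathcal X^k$, an absorbing goal $G$, and an initial state $x_0^k\ne G$. In each step it is autonomous ($a=0$) or teleoperated ($a=1$). It pays $C^k(x,a)$ and moves according to $T^k(x'\mid x,a)$, independently of the other robots. At the goal it pays nothing and uses action $0$.

The *task model* of [1] is a special case. A state $(n,s)$ consists of the current task $n$ and an internal state, normal ($s=0$) or fault ($s=1$). Under action $a$ the robot

- advances to $(n+1,0)$ with probability $p^a_{ns}$,
- toggles $s$ with probability $q^a_{ns}$, and
- repeats its state with probability $r^a_{ns}=1-p^a_{ns}-q^a_{ns}$.

It starts at $(1,0)$ and reaches $G$ after its last task. Faults are cleared only by an operator: $r^0_{n1}=1$ and $r^1_{n1}<1$. A task is of *Type-1* if $q^1_{n0}=q^1_{n1}=0$ and $p^1_{n0}=p^1_{n1}$. It is of *Type-2* if $q^1_{n0}=p^1_{n1}=0$.

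### B. Model of the decision support system

A policy $\pi$ observes all robots and teleoperates at most $M\le K$ of them per step. It may use memory and randomization. Its cost is
$$J(\pi)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t\sum_{k}C^k(X^k_t,A^k_t)\Big],\qquad 0<\gamma<1.$$
Let $J^*$ be the optimal cost. Let $J^*(\mathcal S)$ be the optimal cost when only the robots in $\mathcal S$ are present.

### C. Problem objective

Let $d^k(x)$ be the least expected discounted number of steps from $x$ to $G$ when robot $k$ has its own operator. Put $D^k=\max_x d^k(x)$. We always assume (B1), and we say when the other two assumptions are used.

**(B1) Comparable costs.** $1\le C^k(x,a)\le\kappa$ for all $x\neq G$ and all actions.

**(B2) Waiting.** There is a third action that needs no operator and leaves the state unchanged. Its cost also obeys (B1).

**(B3) Bounded setbacks.** $D^k\le H\,d^k(x^k_0)$ for all $k$.

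The arms remain restless under (B2), since any number of them can move without an operator. Mission lengths may differ arbitrarily between robots.

In the task model, every path to $G$ visits each $(n,0)$, so $d(n,0)\le d(1,0)$. Hence (B3) holds with $H=1+1/q$ if teleoperation clears every fault with probability at least $q$. The instances simulated in [1] have $H\le11$ and, after scaling, $\kappa<2.4$.

**Problem 1.** Compute a policy whose ratio $J(\pi)/J^*$ is as small as possible.

Throughout, *polynomial time* means polynomial in the input length and in $1/(1-\gamma)$, as for value iteration on a single robot. It covers both preprocessing and each online decision.

## III. Overview of the Fluid Relaxation

### A. The linear program

For $\mathcal K'\subseteq\mathcal K$ and a horizon $L$, the program $\mathrm{LP}(\mathcal K',L)$ has variables $y^k_v(x,a)\ge0$ for $k\in\mathcal K'$ and $0\le v<L$:
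$$
\begin{aligned}
\text{minimize}\quad & Z=\sum_{k,v,x,a}\gamma^vC^k(x,a)\,y^k_v(x,a)\\
\text{subject to}\quad & \sum_a y^k_0(x,a)=\mathbf 1\{x=x^k_0\},\\
&\sum_a y^k_{v+1}(x',a)=\sum_{x,a}T^k(x'\mid x,a)\,y^k_v(x,a),\\
&\sum_{k,x}y^k_v(x,1)\le M .
\end{aligned}
$$

### B. Scripts and holds

Fix a feasible $y$. Give robot $k$ a private *clock* $v$. In state $x$, it draws its next action with probabilities proportional to $y^k_v(x,\cdot)$, and its clock advances when that action is executed. We call the resulting sequence of states and actions its *script*, and a step with action $1$ a *request*. Scripts are independent and have marginals $y$. Thus the expected number of requests at each clock value is at most $M$.

To respect the operator limit, we insert extra waiting steps, called *holds*, which do not advance the clock. Holds do not affect scripts, so we may regard all scripts as drawn in advance. Our schedules look only at the executed part of a script and its next action.

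A hold at clock $v$ has *weight* $\gamma^v$, or $0$ if the robot is at its goal. For $v\le L$, let
$$h(v)=\gamma^v\,\mathbb E[\text{number of scripts not at }G\text{ at clock }v].$$
This function is nonincreasing, and $\sum_{v<L}h(v)\le Z$.

In a *lockstep move* at clock $v$, every robot with clock $v$ executes one step. If $Y$ of these steps are requests, the move takes $\max\{1,\lceil Y/M\rceil\}$ time steps.

**Lemma 1.**

(a) The marginals of any policy are feasible, with $Z$ at most the cost that this policy incurs on $\mathcal K'$.

(b) Under any schedule, the script steps cost at most $Z$ in expectation, and each hold costs at most $\kappa$ times its weight.

(c) Given the script of any one robot, a lockstep move takes at most two time steps in expectation.

*Proof.* Part (a) is immediate. Part (b) holds because a clock never exceeds the real time. For (c), let $Y'$ count the requests at clock $v$ in the other scripts. The move takes at most $\lceil (Y'+1)/M\rceil=1+\lfloor Y'/M\rfloor$ steps, and $\mathbb EY'\le M$. ∎

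## IV. Approximability of the Assistance Problem

**Theorem 1.** Fix $\varepsilon>0$, $\kappa$ and $H$. Under (B1)–(B3), a policy with $J(\pi)\le(1+\varepsilon)J^*$ can be computed in polynomial time. The numbers $K$ and $M$, the discount factor and the dynamics of the robots are all part of the input.

The case of many operators follows from a simpler result that does not need (B3).

**Theorem 2.** Assume (B1), (B2) and $M\ge9$. One linear program of polynomial size yields a policy with
$$J(\pi)\le\Big(1+6\kappa\sqrt{\tfrac{\ln M}{M}}\Big)J^*.$$

*Proofs.* See Appendices B and C. ∎

With few operators, the demand in a single step does not concentrate, and the relaxation can be loose. We deal with this in two ways. We solve the problem exactly for a bounded number of robots with very long missions. For the others, we pool requests over several steps, which imitates a large team of operators. The two groups can be chosen so that, in an optimal policy, they interact very little.

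## V. Special Cases: Robots That Cannot Wait

We now consider the task model without (B2). We assume that teleoperation causes no faults, that is, $q^1_{n0}=0$. Both transition types have this property.

### A. Virtual copies

Attach to each robot a simulated *copy* that has the same dynamics and can also wait. For each task $n$, take an i.i.d. *tape* whose entries are success, fault and repeat, with probabilities $p^0_{n0}$, $q^0_{n0}$ and $r^0_{n0}$. The robot and its copy each read this tape from the start, one entry per autonomous step in $(n,0)$.

The robot is teleoperated when its copy is teleoperated and the two are in the same state or at the same Type-1 task. They then share the outcome. Otherwise the robot runs autonomously, and any teleoperation of the copy is simulated independently. The copy *overtakes* the robot if it reaches a later task.

**Lemma 2.** Until the copy overtakes, one of the following holds at its current task $n$.

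(i) The copy is in $(n,0)$ and the robot is beyond task $n$. The entries read only by the robot are repeats followed by one success.

(ii) The two are in the same state. Any entries read only by the robot are repeats.

(iii) The copy is in $(n,0)$ and the robot is in $(n,1)$. The entries read only by the robot are repeats followed by one fault.

The copy can overtake only by a teleoperated success in case (iii), at a task that is not of Type-1.

*Proof.* When the copy enters a task without overtaking, the robot has so far run only autonomously there. So one of the cases holds. Autonomous and waiting steps of the copy preserve this, because both read the same tape in order. In case (ii), a teleoperated outcome is shared. In cases (i) and (iii), teleoperation either leaves the copy in $(n,0)$ or advances it. An advance is harmless in case (i), and it is shared at a Type-1 task. ∎

In particular, the copy never needs an entry before the robot has produced it. The construction can therefore be run online by recording the robot's outcomes. Both processes have the correct transition law, since each reads entries that it has not used before.

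### B. Transition Type-1: Faults with continuation

We speak of *time costs* if $C^k(x,a)=\rho^k+a\rho_T^k$ for $x\ne G$, with $\rho_T^k\ge0$. This is the cost structure of [1] without a surcharge for faults.

**Theorem 3.** For Type-1 robots with time costs, Theorem 1 holds without (B2). If $p^0_{n0}\le p^1_{n0}$ for all tasks, then (B3) holds automatically with $H=1$.

*Proof.* Let the copies wait at cost $\rho^k$. Their optimal cost is at most $J^*$. Control them by Theorem 1. By Lemma 2, no copy overtakes. Thus a robot is unfinished only when its copy is, and it is teleoperated only when its copy is. It therefore pays no more than its copy in any step.

If $p^0_{n0}\le p^1_{n0}$ for all $n$, constant teleoperation is fastest. Then $d(n,1)=d(n,0)\le d(1,0)$. ∎

### C. Transition Type-2: Faults with reset

Under constant teleoperation, the expected discounted times to complete task $n$ from $(n,0)$ and from $(n,1)$ are
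$$\sigma_0=\frac1{1-\gamma r^1_{n0}},\qquad \sigma_1=\frac{1+\gamma q^1_{n1}\sigma_0}{1-\gamma r^1_{n1}}.$$
After its positive denominator is cleared, the indexability condition $\alpha_1(n)\ge0$ of [1, Theorem 1] reads
$$(1-\gamma r^0_{n0})(1-\gamma r^1_{n1})\ge\gamma q^0_{n0}(1-\gamma r^1_{n0}+\gamma q^1_{n1}).$$
Equivalently,
$$\gamma\,(r^0_{n0}\sigma_0+q^0_{n0}\sigma_1)\le\sigma_0. \tag{1}$$
In words, an autonomous step does not increase the expected operator time that the task still needs. It is shown in [1] that Type-1 tasks always satisfy (1), and that both types satisfy the second indexability condition given there.

**Theorem 4.** Suppose that every task satisfies $q^1_{n0}=0$ and (1). Without (B2) or (B3), a policy with $J(\pi)\le8\kappa J^*$ can be computed in polynomial time.

*Proof.* See Appendix D. ∎

## VI. Computation of the Policy

This section gives the policy of Theorem 1 for bounded $M$. Let $1/\varepsilon\ge4$ be a power of two, and put $g=\varepsilon^{-2}$ and $\Gamma=2^{1/\varepsilon}$. The first algorithm executes an initial part of the scripts.

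**Algorithm 1: Pooled execution.** The input is a feasible point of $\mathrm{LP}(\mathcal K',L)$ and a number $\tau_0$ with $\varepsilon^{-3}\le\tau_0\le L/\Gamma$.

1. Put $t_0=0$ and $t_j=\varepsilon^{-3}2^i\Gamma^{j-1}$ for $j\ge1$. Choose the shift $i\in\{0,\dots,1/\varepsilon-1\}$ that minimizes $\sum_{t_j\le L}t_jh(t_j)$. Let $\tau$ be the first $t_j\ge\tau_0$. *Block* $j$ consists of the clock values in $[t_j,t_{j+1})$.
2. For $t_1$ time steps, let each robot follow its script until its first request and hold from then on. Then bring all clocks to $t_1$ by lockstep moves.
3. For each $j\ge1$ with $t_j<\tau$, put $\ell=t_j/g$ and $b=\varepsilon\ell$. Run $(t_{j+1}-t_j)/g+\ell+2b$ *rounds* as follows, and then bring all clocks to $t_{j+1}$ by lockstep moves.
   - Each robot draws an independent uniform *offset* in $\{0,\dots,\ell-1\}$ and holds for that many rounds. It also holds once its clock is $t_{j+1}$.
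   - In any other round, a robot whose next step is a request executes that step only. If $b$ of its requests have already been served in this block, it holds instead.
   - A robot whose next step is not a request executes up to $g$ steps at the start of the round. It stops before a request or at clock $t_{j+1}$.
   - A round that serves $Y$ requests lasts $\max\{g,\lceil Y/M\rceil\}$ time steps.

The second algorithm decides which robots are treated exactly. Let $Q$ be the least power of two with $Q\ge\Gamma^2(M+H)/\varepsilon^4$. Define $\delta_0=1$ and $\delta_{i+1}=\delta_i^2/Q$.

**Algorithm 2: Approximation scheme.**

1. If $K\le\varepsilon^{-3}/\delta_g$, solve the joint problem exactly and stop.
2. For each power of two $U$ with $\sum_kd^k(x^k_0)\le U\le2\kappa K/(1-\gamma)$, and each $0\le i<g$, put
$$L=\delta_iU,\quad \tau_0=\delta_{i+1}U,\quad \theta=\varepsilon^2\delta_i^2U,\quad \mathcal S=\{k:D^k>\theta\}.$$
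Compute $J^*(\mathcal S)$ exactly. Solve $\mathrm{LP}(\mathcal K\setminus\mathcal S,L)$ with the additional linear constraint
$$\sum_{\tau_0\le v<L}h(v)\le\varepsilon^2U. \tag{2}$$
3. Among the feasible choices with $J^*(\mathcal S)+Z\le U$, take one that minimizes $J^*(\mathcal S)+Z+40\kappa\varepsilon U$.
4. Run Algorithm 1 on $\mathcal K\setminus\mathcal S$ while $\mathcal S$ holds.
5. Divide the remaining time into *frames* of $1/\varepsilon+1$ steps. In the first $1/\varepsilon$ steps of a frame, $\mathcal S$ follows its optimal policy and the other robots hold. In the last step, $\mathcal S$ holds.
6. The other robots use these last steps to advance in lockstep to clock $L$. Those still unfinished then go to their goals one at a time, each by a policy that attains $d^k$.

## VII. Worst-Case Results

### A. Comparison with the index policy

**Theorem 5.** For every $K\ge2$ there is a Type-1 instance with $M=\kappa=H=1$ on which the Whittle index policy has ratio at least $(K-1)/6$.

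*Proof.* Give each robot one task without faults, with success probabilities $p^0<p^1$. Under a penalty $\lambda\ge0$ for teleoperation, the two stationary policies cost $(1+\lambda)/(1-\gamma+\gamma p^1)$ and $1/(1-\gamma+\gamma p^0)$. The index is therefore $\gamma(p^1-p^0)/(1-\gamma+\gamma p^0)$.

Let $P=K^2$ and $1-\gamma=P^{-3}$. Robot 1 has $(p^0,p^1)=(0,1/P)$ and index $\gamma P^2>P$. The others have $(p^0,p^1)=(1/P,1)$ and index below $P$. The index policy serves robot 1 until it finishes. Each other robot thus costs at least $\sum_t\gamma^t(1-1/P)^{2t}\ge P/3$. Serving robot 1 last costs at most $K^2+P=2P$ in total. ∎

### B. Hardness of approximation

**Theorem 6.** In the task model with one operator and no waiting, the following problems are NP-hard.

(a) Approximating $J^*$ within $1.01$, for Type-2 tasks that satisfy (1), unit costs and $H=2$.

(b) Approximating $J^*$ within $1.4$, for Type-1 tasks and the costs used in [1]: $2$ in normal states, $4$ in faults, and an extra $0.75$ under teleoperation.

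(c) Approximating $J^*$ within any fixed polynomial in the total number of states, for unrestricted Type-2 tasks and unit costs.

(d) Computing $J^*$, for Type-1 tasks, unit costs and $H=1$. This remains hard if waiting is allowed.

*Proof.* See Appendix E. ∎

Part (a) shows that indexability cannot replace (B2) in Theorem 1. Parts (b) and (c) show that time costs cannot be dropped from Theorem 3, nor condition (1) from Theorem 4.

In all four reductions, $1/(1-\gamma)$ is polynomially bounded, so the cost of a policy can be estimated by simulation. Polynomial-time policies with these ratios would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## VIII. Conclusions and Discussion

With bounded cost ratios and setbacks, operators can be allocated almost optimally in polynomial time whenever robots can be told to wait. Without waiting, the two transition types of [1] differ in approximability even when both are indexable. Condition (1) does not give the index policy a bounded ratio, but it does give one to a different policy.

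The results have limitations. The exponent in the running time of Algorithm 2 is doubly exponential in $(\kappa/\varepsilon)^2$, so Theorem 1 is a complexity result. Theorems 2 and 4 each need only one linear program. We do not know whether (B3) can be removed from Theorem 1. The instances in Theorem 6(a)–(c) use very small probabilities, and the case without waiting remains open when all nonzero probabilities are bounded below.

## Appendix

### A. Preliminary Results

**Lemma 3.** Algorithm 1 brings all clocks to $\tau\in[\tau_0,\Gamma\tau_0]$ in expected time at most $10\Gamma\tau_0$. The expected total weight of its holds is at most
$$20\varepsilon Z+10M\Gamma^2\tau_0/\varepsilon^3 .$$

*Proof.* The range of $\tau$ follows from $t_1\le\Gamma\varepsilon^{-3}\le\Gamma\tau_0$. For every power of two $t\in[2,L]$, we have $t\,h(t)\le2\sum_{t/2\le v<t}h(v)$. These terms sum to at most $2Z$, and each belongs to at most one shift. The chosen shift therefore satisfies
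$$\sum_{t_j\le L}t_jh(t_j)\le2\varepsilon Z. \tag{3}$$

*Load of a round.* Fix a block $j\ge1$. For a given robot, call a round *full* if it executes $g$ steps, and a *service* round if it executes a request. Call any other round in which it moves *short*. A short round ends just before a request or at the end of the block.

Consider one of the robot's first $b$ requests in the block, at clock $t_j+v$. It is served in round $o+r$, where $o$ is the offset and $r$ depends only on the script. Before it there are at most $v/g$ full rounds, $b$ service rounds and $b$ short rounds. Hence $v/g\le r\le v/g+2b$.

This request can fall in round $s$ only if $s-\ell+1-2b\le v/g\le s$, which allows at most $g(\ell+2b)$ values of $v$. Given the script, it falls there with probability at most $1/\ell$. So the expected number of requests served in round $s$ is at most
$$Mg(\ell+2b)/\ell=Mg(1+2\varepsilon).$$

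Now condition on the script and offset of one robot. The number $Y'$ of requests served for the others is a sum of independent Bernoulli variables, so its variance is at most $2Mg$. The expected length of the round is at most
$$g+1+\mathbb E(Y'/M-g)^+\le g+1+2\varepsilon g+\sqrt{2g}\le(1+4\varepsilon)g\le2g. \tag{4}$$

*Duration.* Under the same conditioning, the rounds of block $j$ take expected time at most $2(t_{j+1}+2\varepsilon t_j)\le3t_{j+1}$. By Lemma 1(c), its lockstep moves take at most $2t_{j+1}$. So the block takes at most $5t_{j+1}$, and this also holds for block $0$. The numbers $t_{j+1}$ sum to at most $2\tau$, which proves the time bound.

*Heavy robots.* Call a robot *heavy* in block $j$ if its script has more than $b$ requests there, with $b=0$ for block $0$. By Markov's inequality, the expected number of heavy robots is at most $Mt_{j+1}/(b+1)\le M\Gamma/\varepsilon^3$. Charge each of them the whole duration of the block. Over all blocks, this gives weight at most $10M\Gamma\tau/\varepsilon^3$.

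*Other robots.* In a block $j\ge1$, a robot that is not heavy needs at most $\ell-1$ offset rounds, $b$ service rounds, $b+1$ short rounds and $(t_{j+1}-t_j)/g$ full rounds. It thus reaches clock $t_{j+1}$ within the rounds. It moves in at least $(t_{j+1}-t_j)/g$ rounds, so at most $\ell+4b+1\le3\ell$ rounds are not full. In block $0$, such a robot reaches $t_1$ without holding.

The holds of these robots are of three kinds.

- A full round ends with at most $4\varepsilon g$ expected holds, by (4). Charging them to its $g$ script steps gives total weight at most $4\varepsilon\sum_{v<L}h(v)\le4\varepsilon Z$.
- The other rounds of block $j\ge1$ contribute at most $3\ell\cdot2g\cdot h(t_j)=6t_jh(t_j)$.
- The lockstep moves of block $j$ contribute at most $2t_{j+1}h(t_{j+1})$.

By (3), the sum is at most $20\varepsilon Z$. ∎

### B. Proof of Theorem 1

If $M$ exceeds a constant that depends on $\varepsilon$ and $\kappa$, use Theorem 2. Otherwise use Algorithm 2. We show that its ratio is at most $1+80\kappa\varepsilon$, which suffices after rescaling $\varepsilon$.

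We may assume that step 1 does not apply. Then $U\ge K>\varepsilon^{-3}/\delta_g$. So $\tau_0$ and $L$ are integers with $\varepsilon^{-3}\le\tau_0\le L/\Gamma$, as Algorithm 1 requires.

*Running time.* By (B3), $|\mathcal S|\theta\le\sum_kD^k\le HU$. Hence
$$|\mathcal S|\le H/(\varepsilon^2\delta_i^2), \tag{5}$$
which is a constant. Every joint problem that we solve exactly thus has polynomially many states, and it can be solved by linear programming. The horizon $L\le U$ and the number of choices are also polynomial.

*A good choice exists.* We have $\sum_kd^k(x_0^k)\le J^*\le\kappa K/(1-\gamma)$, so some candidate $U$ lies in $[J^*,2J^*)$. Fix an optimal policy. The $g$ time intervals $[\delta_{i+1}U,\delta_iU)$ are disjoint. In one of them, the policy incurs cost at most $\varepsilon^2J^*$. For this $i$, its marginals on $\mathcal K\setminus\mathcal S$ satisfy (2).

The cost of this policy on $\mathcal S$ is at least $J^*(\mathcal S)$, because a controller for $\mathcal S$ alone could simulate the other robots. Lemma 1(a) now gives $J^*(\mathcal S)+Z\le J^*\le U$. The choice made in step 3 therefore satisfies
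$$J^*(\mathcal S)+Z+40\kappa\varepsilon U\le(1+80\kappa\varepsilon)J^*.$$
It remains to show that the left side bounds the cost of the policy.

*Holds.* Give $\mathcal S$ a common clock that counts the steps of its optimal policy. As in Lemma 1(b), these steps and the script steps together cost at most $J^*(\mathcal S)+Z$.

By Lemma 3 and (5), the holds in step 4 have expected weight at most
$$20\varepsilon Z+\frac{10M\Gamma^2\tau_0}{\varepsilon^3}+10\Gamma\tau_0|\mathcal S|
\le20\varepsilon Z+\frac{10\Gamma^2(M+H)}{\varepsilon^3}\cdot\frac UQ\le20\varepsilon Z+10\varepsilon U.$$
In step 5, each hold of an unfinished robot in $\mathcal S$ follows $1/\varepsilon$ of its own steps. These holds have expected weight at most $\varepsilon J^*(\mathcal S)$.

In step 6, Lemma 1(c) shows that each lockstep move takes at most two frames in expectation, hence at most $4/\varepsilon$ time steps. By (2), the resulting holds of $\mathcal K\setminus\mathcal S$ have expected weight at most $(4/\varepsilon)\sum_{\tau\le v<L}h(v)\le4\varepsilon U$.

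Since $J^*(\mathcal S)+Z\le U$, all these holds cost at most $34\kappa\varepsilon U$.

*The last robots.* Let $\nu$ be the number of scripts that are not at $G$ at clock $L$, and put $\bar\nu=\mathbb E\nu$. Number the frames used to finish them by $r=0,1,\dots$. Frame $r$ starts no earlier than time $L+r$ and has at most $2/\varepsilon$ steps. In each step these robots pay at most $\kappa\nu$.

The number of such frames is a sum of $\nu$ hitting times, each of expected discounted length at most $\theta$. The remaining cost is thus at most $(2\kappa/\varepsilon)\,\theta\gamma^L\,\mathbb E\nu^2$.

By independence, $\mathbb E\nu^2\le\bar\nu+\bar\nu^2$. By the inequality of arithmetic and geometric means,
$$U\ge Z\ge\bar\nu\sum_{v<L}\gamma^v\ge\bar\nu L\gamma^{L/2}.$$
So $\gamma^{L/2}\bar\nu\le1/\delta_i$ and $\gamma^L\mathbb E\nu^2\le2/\delta_i^2$. The remaining cost is therefore at most $4\kappa\varepsilon U$.

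In total, $J(\pi)\le J^*(\mathcal S)+Z+38\kappa\varepsilon U$. ∎

### C. Proof of Theorem 2

Solve $\mathrm{LP}(\mathcal K,L)$ with $L=\lceil M/(1-\gamma)\rceil$, so that $Z\le J^*$. Put $f=\lfloor\sqrt{M/\ln M}\rfloor\ge2$.

Execute the scripts in *slots*. Each robot independently picks a uniform residue modulo $f$. It skips the slots with that residue and executes one step in every other slot. A slot with $Y$ requests lasts $\max\{1,\lceil Y/M\rceil\}$ time steps.

In slot $jf+i$, with $0\le i<f$, a robot executes step $j(f-1)+i$ with probability $(f-1-i)/f$. It executes the preceding step with probability $i/f$. The expected number of requests in a slot is therefore at most $(1-1/f)M$.

Condition on one robot's script and residue. Let $Y'$, with mean $\mu$, count the requests of the others in a slot. The Chernoff bound $\mathbb P(Y'\ge y)\le e^{-(y-\mu)^2/(2y)}$, valid for $y\ge\mu$, gives
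$$\mathbb E\lfloor Y'/M\rfloor=\sum_{m\ge1}\mathbb P(Y'\ge mM)\le\sum_{m\ge1}e^{-mM/(2f^2)}\le\xi:=\frac1{\sqrt M-1}.$$
So each slot has conditional expected length at most $1+\xi$.

At each clock value, a robot skips at most $2/f$ slots in expectation. The holds before clock $L$ thus have expected weight at most $(\xi+2(1+\xi)/f)Z$. From clock $L$ on, let the robots run autonomously. This costs at most
$$\frac{\kappa h(L)}{1-\gamma}\le\frac{\kappa Z}{L(1-\gamma)}\le\frac{\kappa Z}M.$$
For $M\ge9$, we have $\xi\le3/(2\sqrt M)\le1/2$ and $f\ge\frac23\sqrt{M/\ln M}$. Hence $\xi+2(1+\xi)/f+1/M\le6\sqrt{\ln M/M}$. ∎

### D. Proof of Theorem 4

*The policy.* Solve $\mathrm{LP}(\mathcal K,L)$ with actions $\{0,1\}$ and $L=\lceil1/(1-\gamma)\rceil$, so that $Z\le J^*$. Let the copies of Section V-A follow the scripts.

If a copy overtakes by its request at clock $v$, its robot incurs a *debt*. The copy then holds, and the robot makes a request labelled $v$ in every step until it completes its task. It uses fresh randomness during this time. Afterwards the two are in the same state, and Lemma 2 applies again.

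Label ordinary requests by their clock. In each step, serve the $M$ requests with the smallest labels, or all of them if there are fewer. A copy whose request is not served holds. A copy with no request and no debt advances. A robot that is not teleoperated runs autonomously, as does a robot whose copy has reached clock $L$ with no debt.

*The size of a debt.* Let $\mathcal F$ be generated by all tapes and all other randomness that determines the scripts. Give the states $(n,0)$, $(n,1)$ and $(n+1,0)$ the potentials $\sigma_0$, $\sigma_1$ and $0$. During a debt, the potential $\sigma$ satisfies
$$A_t+\gamma\,\mathbb E[\sigma(X_{t+1})\mid\mathcal F,\text{ history}]\le\sigma(X_t).$$
This is an equality when $A_t=1$. When $A_t=0$, it is trivial in a fault and is (1) in the normal state. So a debt that starts at time $t$ uses at most $\gamma^t\sigma_1$ expected discounted operator steps, however often service is refused.

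Suppose that a copy makes a request in $(n,0)$ at clock $v$. Let $I$ be the position of the first entry other than a repeat in the part of the tape that the copy has not read. By Lemma 2, a debt arises only if this entry is a fault and the request succeeds. It then starts at a time $t\ge I$.

The unread entries and the outcome of the request are independent of each other and of the script so far. The request therefore causes expected discounted debt service at most
$$p^1_{n0}\,\sigma_1\,\mathbb E\big[\gamma^I;\ \text{entry }I\text{ is a fault}\big]
=p^1_{n0}\,\sigma_1\frac{\gamma q^0_{n0}}{1-\gamma r^0_{n0}}\le p^1_{n0}\sigma_0\le1, \tag{6}$$
where we used (1) again. Our bound given $\mathcal F$ involves only this robot's randomness. So (6) remains valid after conditioning on the script of another robot.

*The cost.* Fix a robot $k$. Let $c\le L$ be the number of steps of its script before the goal. Until its copy is at clock $c$ with no debt, every time step is of one of three kinds.

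- Its clock advances. There are $c$ such steps.
- Its debt is served. By (6), the expected discounted number of such steps is at most $\mathbb Ec$.
- The operators serve $M$ requests of other robots with labels below $c$. Given the script of $k$, each label accounts for at most $2M$ expected discounted services, by (6). These steps contribute at most $2\,\mathbb Ec$.

If the script reaches $G$, the robot is finished after these steps. If not, $c=L\ge1/(1-\gamma)$ already bounds its whole discounted time. So robot $k$ costs at most $4\kappa\,\mathbb Ec$.

Finally, $\gamma^v\ge1-v(1-\gamma)$ and $(L-1)(1-\gamma)\le1$ give $c\le2\sum_{v<c}\gamma^v$. Summing over $k$ yields $J(\pi)\le8\kappa Z$. ∎

### E. Proof of Theorem 6

We use the following problem, which is strongly NP-complete [15]. The input consists of positive integers $v_1,\dots,v_n,u$ with $\sum_jv_j+n(n+1)=nu$. The question is whether there are permutations $\lambda,\mu$ of $\{1,\dots,n\}$ with
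$$\lambda(j)+v_j+\mu(j)=u\quad\text{for all }j.$$
We may assume that $u$ is polynomial in $n$ and that $v_j<u$. Adding $2n$ to $u$ and to every $v_j$, we may also assume that $v_j\ge2n$.

We describe a task by its probabilities $(p^0,q^0,p^1)$ in the normal state. An *automatic* task has $(1,0,1)$, and a *manual* task has $(0,0,1)$. Their fault states are unreachable. They can be given either type, with faults cleared in one step.

For an integer $B\ge1$, let *worker* $j$ be a robot with $B$ manual tasks, then $v_jB$ automatic tasks, then $B$ manual tasks.

**Lemma 4.** In a yes-instance, one operator can finish all workers by time $uB$. In a no-instance, at least $B$ manual tasks remain at time $uB$ in every run, even if waiting is allowed.

*Proof.* In a yes-instance, start the two manual segments of worker $j$ at times $(\lambda(j)-1)B$ and $(u-\mu(j))B$.

Now fix a run of a no-instance. Let $\lambda$ rank the workers by the end of their first segment, earliest first. Let $\mu$ rank them by the start $s_j\le\infty$ of their last segment, latest first. Then $s_j\ge(\lambda(j)+v_j)B$.

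The numbers $\lambda(j)+v_j+\mu(j)$ have mean $u$ and are not all equal, so one of them is at least $u+1$. For that $j$, at least $\mu(j)B$ manual tasks are not started before $s_j$. At most $(\mu(j)-1)B$ steps lie between $s_j$ and $uB$. ∎

**Part (a).** We add two robots that can share the operator perfectly, but that lose their synchronization if it is taken away.

Put $m=1000(n+2)u$. Choose a prime $P\equiv3\pmod4$ in $[100m,200m]$, which exists by [16]. Set
$$B=1000P,\qquad q=1/B,\qquad T=mB,\qquad 1-\gamma=1/(3000T).$$
Let $\mathcal R$ be the set of nonzero squares modulo $P$. For every $\Delta\not\equiv0$ we have $|\mathcal R\cap(\mathcal R+\Delta)|=(P-3)/4$ [17]. Hence $|\mathcal R\setminus(\mathcal R+\Delta)|=(P+1)/4$.

A *risky* task is a Type-2 task with probabilities $(1-q,q,1)$ and reset probability $2q$. It satisfies (1), because $1-\gamma+2\gamma q\ge\gamma q(1+2\gamma q)$.

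Add two *guards* to the workers. Each has $uB$ automatic tasks, followed by tasks numbered $0,\dots,T-1$. If $i\bmod P\in\mathcal R$, task $i$ is risky for the first guard and automatic for the second. Otherwise the roles are reversed. A reset takes $B/2$ expected steps, which is less than $d(x_0)$ for a guard. So (B3) holds with $H=2$.

In a yes-instance, finish the workers and then always assist the guard that is on a risky task. The cost is at most $(n+2)uB+2T=2.001T$.

Now take any policy in a no-instance, and consider the window of $T$ steps that starts at time $uB$. In this window, let

- $F$ count the pairs of a guard and a step in which that guard does not advance,
- $\Phi$ count the faults that occur, and
- $X$ count the steps in which both guards are normal and on risky tasks.

Let $E$ be the event that some worker is unfinished at the midpoint of the window. Since $\gamma^{3T}\ge0.999$,
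$$J(\pi)\ge0.999\,\big(2T+\mathbb EF+\tfrac T2\,\mathbb P(E)\big). \tag{7}$$

Each step counted by $X$ leaves a risky task unassisted, so $q\,\mathbb EX\le\mathbb E\Phi\le2qT=2m$. All but at most two faults are reset within the window. Each reset attempt is counted by $F$ and succeeds with probability $2q$. Thus $\mathbb E\Phi\le2+2q\,\mathbb EF$, and
$$\mathbb EX\le2\,\mathbb EF+2B. \tag{8}$$

Call the guards *aligned* if both are normal and the difference $\Delta$ of their task numbers is $0$ modulo $P$. Until the first fault they are aligned, so each step spent on a worker causes a fault with probability $q$. By Lemma 4, the probability that $E$ fails and the first half has no fault is at most $(1-q)^B<0.37$.

While both guards remain normal, $\Delta$ is constant. Alignment can therefore be regained only by a reset, at a step when exactly one guard is in a fault and $\Delta$ has one particular residue. There are at most $2\Phi$ maximal intervals in which the same single guard is in a fault. Within each of them, $\Delta$ moves by one per step in a fixed direction. So there are at most $T/P+2\Phi$ suitable steps. Alignment is regained within the window with probability at most $2q(T/P+4m)<0.03$.

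Let $E'$ be the event that a fault occurs in the first half and alignment is not regained within the window. We have shown that $\mathbb P(E)+\mathbb P(E')\ge0.6$.

On $E'$, both guards are normal in at least $T/2-F$ steps of the second half. These steps form at most $\Phi$ intervals, each with a constant $\Delta\not\equiv0$. Any $P$ consecutive steps of such an interval contribute $(P+1)/4$ to $X$. Hence $4X\ge T/2-F-P\Phi$ on $E'$. With (8), this gives
$$\tfrac T2\,\mathbb P(E')\le9\,\mathbb EF+8B+2mP\le9\,\mathbb EF+0.01T.$$
It follows that $\mathbb EF+\frac T2\mathbb P(E)\ge0.29T/9>0.032T$. By (7), $J^*>2.029T>1.01\cdot2.001T$.

**Part (b).** Take $B=1$, $T=1000(n+1)u$ and $1-\gamma=1/(1000T)$. Add to the workers one guard with $u$ automatic tasks, followed by a Type-1 task with probabilities $(0,1,1/T)$.

In a yes-instance, finish the workers and then assist the guard until it finishes. The cost is at most $2.75\,((n+1)u+T)<2.76T$.

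In a no-instance, consider a step $t\ge u$ at which the guard is unfinished. If it is in a fault, the step costs at least $4$. Otherwise it has been assisted in every step since time $u$. By Lemma 4 a worker is then also unfinished, and the step again costs at least $4$. The guard finishes with probability at most $1/T$ per step, so
$$J^*\ge\frac{4\gamma^u}{1-\gamma+\gamma/T}>3.99T>1.4\cdot2.76T.$$

**Part (c).** Let $R\ge2(n^2+2u)$ and $1-\gamma=1/R$. A *critical* task has probabilities $(0,1,1)$ and reset probability $1/R$. A *brake* task has $(1,0,0)$, so teleoperation delays the robot. All other tasks below are automatic.

Robot $j$ reaches a brake task at time $(j-1)n$. If it is delayed there for $e_j$ steps, it meets critical tasks at times $n^2+e_j$ and $n^2+e_j+1+v_j$, and then finishes. A guard meets critical tasks at the times $jn-1$ for $1\le j\le n$, and at the times $n^2+t$ for $t\in[n,u-n)\cup[u,2u)$.

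A run without faults requires the $e_j$ to be distinct elements of $[0,n)$, and the $e_j+1+v_j$ to be distinct elements of $[u-n,u)$. Conversely, such delays give a run without faults. With $\lambda(j)=e_j+1$, they exist exactly in a yes-instance.

So a yes-instance has $J^*\le(n+1)(n^2+2u)$. In a no-instance, a fault occurs before time $n^2+2u$, and
$$J^*\ge\frac{\gamma^{n^2+2u}}{1-\gamma+\gamma/R}\ge\frac R4.$$
The number of states does not depend on $R$, so $R$ may be any polynomial in that number.

**Part (d).** Take $B=1$ and $m=nu+1$. Add to the workers guards $i=0,\dots,m-1$, where guard $i$ has $u+i$ automatic tasks and then one manual task. Put $A=\sum_i(u+i+1)$.

In a yes-instance, the undiscounted cost can be made at most $A+nu$. In a no-instance, the workers and the guards $0,\dots,i-1$ have at least $i+1$ manual tasks left at time $u$. One of them is therefore unfinished at time $u+i$. So the undiscounted cost before time $u+m$ is at least $A+m$, with or without waiting. Taking $1-\gamma=1/(2(u+m)(A+m))$ preserves a gap of at least $1/2$. ∎
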